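# Egalitarian fairness under optimal model sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who pool their local models usually end up with different errors. Donahue and Kleinberg showed that for two linear aggregation methods, the ratio between any two errors is at most $2c+1$, where $c$ is the size of the largest agent in units of the noise/bias ratio. We ask whether this guarantee survives when a coalition aggregates as accurately as possible, which generally requires a nonlinear method. For Gaussian sampling noise we answer this exactly, for every population of agents and in every dimension. The worst-case ratio is the larger of two numbers: $2c+1$, which comes from a coalition of two, and the factor by which the largest agent's data reduces its error in an infinite coalition. The second number can be exponential in $c$. For isotropic log-concave populations, however, it never exceeds the first, so the tight bound is again $2c+1$. For arbitrary populations and $M$ agents the bound becomes $Mc+1$, which is asymptotically tight. We also extend the analysis to linear regression with a different design matrix for each agent.

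## 1 Introduction

Suppose that several hospitals each estimate the effect of a treatment on their own patients, and then share their estimates. Each hospital can improve on its local estimate by averaging it with the others. A large hospital will still be more accurate than a small one, but Donahue and Kleinberg [9] proved that the gap is limited: the ratio of their errors is at most $2c+1$. This holds for a single shared average and for personalized averages. It depends on the population of hospitals only through its variance.

Averaging is often not the best that the hospitals can do. Suppose that each follows one of two clinical protocols. A large hospital can tell from its data which protocol group it resembles, and then use that group's very accurate estimate. A small hospital cannot tell, so it gains much less. Here a better method hurts nobody, yet widens the gap. This raises a question: is $2c+1$ a property of model sharing, or only of averaging?

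**The present work:**
We study *optimal federation*, which minimizes every agent's error simultaneously among all methods that do not depend on the choice of origin.

- For **any given population**, we find the exact worst-case error ratio (Theorem 1). It is
$$\max\left\{2c+1,\ \frac{\sigma^2}{\mathrm{mmse}}\right\},$$
where $\sigma^2$ is the population variance and mmse is the Bayes error of a largest agent who knows the population. The upper bound covers every origin-independent method that is at least as accurate as personalized averaging. It extends to regression with arbitrary full-rank designs (Theorem 2).
- For **log-concave populations**, in one dimension or isotropic in any dimension, the maximum is always $2c+1$ (Theorem 3). In high dimensions this uses the recent sharp thin-shell estimate, whose constant is just what the fairness bound requires.
- For **arbitrary populations**, no bound in terms of $c$ alone exists. With $M$ agents the bound is $Mc+1$. This is tight for $M=2,3$, and tight for every $M$ as $c\to\infty$ (Theorem 4).

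In summary, the worst case for fairness is always either a pair of agents or an enormous coalition, and the shape of the population decides which.

## 2 Related work and fairness definitions

### 2.1 Egalitarian fairness

Model-sharing games were introduced in [8]. We use the following definition from [9].

**Definition 1.** A coalition $C$ satisfies *$\lambda$-egalitarian fairness* if $err_i(C)\le\lambda\cdot err_j(C)$ for all $i,j\in C$.

The closest result to ours is the tight bound $\lambda=2c+1$ of [9]. It holds for "modular" methods, a class shown there to include uniform and fine-grained federation. One requirement of modularity is that the error ratio of two players is largest when they federate alone. We will see that optimal federation can violate this, so a different argument is needed.

Gao et al. [10] study how much egalitarian fairness is compatible with stability when players are altruistic. Ozkara et al. [16] design personalized estimators for non-Gaussian populations. We know of no earlier work that determines the error ratio of optimal nonlinear aggregation.

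### 2.2 Nonlinear estimation and log-concavity

Several of our tools are classical. Optimal federation is Pitman's construction [17], applied to this model. Lemma 2 projects score functions in the manner of Stam and Blachman [18, 3]. Lemma 5 is a form of the optimal-bias bound of Young and Westerberg [19], and a related estimate using Stein kernels appears in [13].

Klartag and Ordentlich [12] prove that $\sigma^2/\mathrm{mmse}(t)\le1+tC_P$, where $t$ is the noise precision and $C_P$ is the Poincaré constant of the population. This is not enough for our purpose, since $C_P=4\sigma^2$ for an exponential population. We use instead the preprints of Chen and Klartag [7] and Letwin [14], whose results we state in Section 5.2. In one dimension our proof is self-contained.

## 3 Model and assumptions

### 3.1 Model sharing methods

A coalition has $M$ players. Player $i$ has true mean $\theta_i=m+\xi_i\in\mathbb R^d$, where the center $m$ is unknown. The $\xi_i$ are independent draws from a *population* $\Theta$ with mean zero and covariance $\Sigma$. We write $\sigma^2=\operatorname{tr}\Sigma/d$ and assume $0<\sigma^2<\infty$.

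Player $i$ draws $n_i$ samples from $N(\theta_i,\mu_eI)$ and reports their mean,
$$Y_i=\theta_i+Z_i,\qquad Z_i\sim N(0,I/t_i),\qquad t_i=n_i/\mu_e.$$
All the $\xi_i$ and $Z_i$ are independent, and we write $W_i=\xi_i+Z_i$. We call $t_i$ the player's *precision*. The size condition $n_i\le c\,\mu_e/\sigma^2$ of [9] becomes
$$t_i\le t:=c/\sigma^2.$$
As in [9], $\mu_e$ is free in tightness examples. Ours use only the precisions $t$ and $\varepsilon\to0$. These arise from the integer sample sizes $n$ and $1$, with $\mu_e=n/t$ and $n\to\infty$.

For a random vector $X$, let $\|X\|^2=\frac1d\mathbb E|X|^2$. A method turns the reports into an estimate $\hat\theta_j$ for each player, with error $err_j=\|\hat\theta_j-\theta_j\|^2$.

A method is *equivariant* if adding a vector to every report adds the same vector to every estimate. This is the nonlinear version of requiring weights to sum to one. Let $D=(Y_i-Y_1)_i=(W_i-W_1)_i$. An equivariant estimate has the form $Y_j-h(D)$, and its error is $\|Z_j-h(D)\|^2$. The best choice of $h$ is therefore a conditional expectation.

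**Definition 2.** *Optimal federation* gives player $j$ the estimate $Y_j-\mathbb E[Z_j\mid D]$. Its error is
$$err_j^*=\frac1{t_j}-\big\|\mathbb E[Z_j\mid D]\big\|^2.\tag{1}$$

This method uses $\Theta$, just as fine-grained federation uses $\sigma^2$. Neither uses $m$.

### 3.2 Theoretical model from Donahue and Kleinberg

Uniform federation gives every player the average of the reports, weighted by sample size. Fine-grained federation gives each player its own best weighted average. In our notation their errors are as follows.

**Lemma 1** (from [8, 9])**.** *Let $P=\sum_it_i$ and $F=\sum_i(\sigma^2+1/t_i)^{-1}$. Then*
$$err_j^u=\frac1P+\sigma^2\,\frac{\sum_{i\ne j}t_i^2+(P-t_j)^2}{P^2},\qquad err_j^f=\frac{\sigma^2}{1+t_j\sigma^2}+\frac1{(1+t_j\sigma^2)^2F}.$$

These formulas are stated there for $d=1$, and they extend to any $d$ by averaging over coordinates. They depend only on second moments. Nonlinear methods depend on entire distributions, which is why we assume more than [9] does: independent draws from $\Theta$, and Gaussian sampling noise with a common variance.

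### 3.3 Research ethics and social impact

Our results describe disparities and do not say which are acceptable. Under optimal federation, every player does at least as well as under local learning or fine-grained federation. A large error ratio therefore reflects unequal gains. Since every error is already minimal, another equivariant method could lower the ratio only by making some player worse off.

## 4 Egalitarian fairness for a given population

### 4.1 Motivation

An organizer may know roughly what population it serves without knowing who will join. It then wants a guarantee for every coalition. Let $\Lambda(\Theta,c)$ be the supremum of $err_i^*/err_j^*$ over all finite coalitions with precisions at most $t=c/\sigma^2$, and over all pairs of their members.

The answer involves a single-player quantity. For $\xi\sim\Theta$ and independent $Z\sim N(0,I/t)$, let
$$\mathrm{mmse}(t)=\big\|\xi-\mathbb E[\xi\mid\xi+Z]\big\|^2.$$

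### 4.2 An exact bound for every population

**Theorem 1.** *For every dimension, population $\Theta$ and $c>0$,*
$$\Lambda(\Theta,c)=\max\left\{2c+1,\ \frac{\sigma^2}{\mathrm{mmse}(c/\sigma^2)}\right\}.$$
*The same number bounds the error ratio of every competitive method (Definition 3).*

**Definition 3.** A method is *competitive* if it is equivariant and $err_j\le err_j^f$ for every player $j$.

Optimal federation is competitive. The proof of Theorem 1 uses three lemmas. The first says that no equivariant method can beat fine-grained federation in a suitably less diverse population.

Linear estimation gives $\mathrm{mmse}(t)\le\sigma^2/(1+t\sigma^2)$. Also $\mathrm{mmse}(t)>0$, because every posterior has the same null sets as $\Theta$. So there is a unique *effective variance* $s\in(0,\sigma^2]$ with
$$\mathrm{mmse}(t)=\frac s{1+ts}.$$

**Lemma 2.** *Suppose that all $t_i\le t$, and let $G=\sum_i(s+1/t_i)^{-1}$. Then*
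$$err_j^*\ge\frac s{1+t_js}+\frac1{(1+t_js)^2G}.$$

*Proof sketch.* The variables $\psi_i=t_i\mathbb E[Z_i\mid W_i]$ are independent, and $\|\psi_i\|^2\le(s+1/t_i)^{-1}$. Their sum has conditional mean zero given $D$. We may therefore subtract any multiple of the sum from $\psi_j$ before conditioning on $D$ in (1). The best multiple gives the bound. The full proof is in Appendix A. ∎

The next lemma explains why only two coalitions matter. Its variable $q$ will be the error of the coalition's best linear estimate of $m$. The endpoint $q=0$ is an infinite coalition. The endpoint $q=\sigma^2+1/a$ is a coalition in which one player, of precision $a$, holds all the data.

Let $\kappa(a)=(1+a\sigma^2)/(1+as)$. This is nondecreasing in $a$, because $s\le\sigma^2$.

**Lemma 3.** *Let $0<s\le\sigma^2$ and $\lambda=\max\{1+2t\sigma^2,\ \sigma^2(1+ts)/s\}$. For $0<a\le t$ and $0\le q\le\sigma^2+1/a$,*
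$$\sigma^2+q\le\lambda\left(\frac s{1+as}+\frac q{\kappa(t)(1+as)^2}\right).$$

*Proof.* Both sides are affine in $q$, so we check the endpoints. At $q=0$, we have $\lambda s/(1+as)\ge\lambda s/(1+ts)\ge\sigma^2$.

At $q=\sigma^2+1/a$, multiplying by $a$ turns the claim into
$$1+2a\sigma^2\le\lambda\left(\frac{as}{1+as}+\frac1{1+as}\cdot\frac{\kappa(a)}{\kappa(t)}\right).$$
The bracket is a weighted average of $1$ and $\kappa(a)/\kappa(t)\le1$, so it is at least $\kappa(a)/\kappa(t)$. The function
$$\frac{1+2a\sigma^2}{\kappa(a)}=(1+as)\cdot\frac{1+2a\sigma^2}{1+a\sigma^2}$$
is increasing in $a$. Hence $1+2a\sigma^2\le(1+2t\sigma^2)\,\kappa(a)/\kappa(t)$, which suffices. ∎

The last lemma, proved in Appendix A, describes a player with almost no data. For a coalition $C$ containing player 1, let
$$R(C)=\|W_1-\mathbb E[W_1\mid D]\|^2.$$
This is the least error of an equivariant estimate of $m$.

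**Lemma 4.** *Add to $C$ a player $0$ of precision $\varepsilon$. Then*
$$\liminf_{\varepsilon\to0}\frac{err_0^*(C\cup\{0\})}{err_1^*(C\cup\{0\})}\ge\frac{\sigma^2+R(C)}{err_1^*(C)}.$$

*Proof of Theorem 1.* The maximum in the theorem is the number $\lambda$ of Lemma 3.

**Upper bound.** Fix a competitive method and players $i,j$. Put $a=t_j$ and $q=1/F$, so that $q\le\sigma^2+1/a$. By Lemma 1,
$$err_i\le err_i^f\le\sigma^2+q.$$
For each player $k$ we have $(s+1/t_k)^{-1}=\kappa(t_k)(\sigma^2+1/t_k)^{-1}$, so $G\le\kappa(t)F$. Lemma 2 gives
$$err_j\ge err_j^*\ge\frac s{1+as}+\frac q{\kappa(t)(1+as)^2}.$$
Lemma 3 now shows that $err_i\le\lambda\cdot err_j$.

**Two players.** Let $C$ be a single player of precision $t$. Then $R(C)=\sigma^2+1/t$ and $err_1^*(C)=1/t$. Lemma 4 gives $\Lambda\ge2c+1$.

**Many players.** Let $C$ consist of $k$ players of precision $t$, and fix $\eta>0$. Lipschitz functions are dense in $L^2$, so there is an $L$-Lipschitz $h$ with $\|h(W_1)-\xi_1\|\le\sqrt{\mathrm{mmse}(t)}+\eta$.

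Let $\bar Y$ be the average report. The estimate $\bar Y+h(Y_1-\bar Y)$ is equivariant, and it differs from $m+h(W_1)$ by at most $(1+L)|\bar Y-m|$. Therefore
$$\sqrt{err_1^*(C)}\le\sqrt{\mathrm{mmse}(t)}+\eta+(1+L)\sqrt{(\sigma^2+1/t)/k}.$$
Let $k\to\infty$ and then $\eta\to0$. Since $R(C)\ge0$, Lemma 4 gives $\Lambda\ge\sigma^2/\mathrm{mmse}(t)$. ∎

### 4.3 The bound extends to regression with arbitrary designs

In regression, a player may have much data about some features and little about others, so there need not be a largest player. Suppose that player $i$ has a fixed design $X_i$ of full column rank, and observes $X_i\theta_i$ with $N(0,\mu_eI)$ noise. It reports its least-squares estimate,
$$Y_i=\theta_i+Z_i,\qquad Z_i\sim N(0,T_i^{-1}),\qquad T_i=X_i^\top X_i/\mu_e.$$
Errors and optimal federation are defined as before. Let $E_t=\mathbb E\operatorname{Cov}(\xi\mid\xi+Z)$ with $Z\sim N(0,I/t)$, so that $\mathrm{mmse}(t)=\operatorname{tr}E_t/d$.

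**Theorem 2.** *Suppose that $\Sigma=\sigma^2I$, and that $T_k\preceq tI$ for all $k$, where $t=c/\sigma^2$. Then for all $i,j$,*
$$\frac{err_i^*}{err_j^*}\le\max\left\{2c+1,\ \frac{\sigma^2}{\lambda_{\min}(E_t)}\right\}.$$
*If $E_t$ is a multiple of the identity, this bound equals $\Lambda(\Theta,c)$ and is tight.*

The last condition holds when $\Theta$ has i.i.d. coordinates, or is invariant under signed permutations of the coordinates. For such populations, differences between designs do not worsen the worst case. The proof, in Appendix A, applies Lemma 3 along each eigenvector of $T_j$.

## 5 Egalitarian fairness across populations

### 5.1 Motivation

Either term in Theorem 1 can be the larger. For a Gaussian population with $\Sigma=\sigma^2I$, the second term is $c+1$.

Now consider the two protocols of the introduction, with $d=1$ and $\xi=\pm\sigma$ equally likely. Let $p_\pm$ be the densities of $N(\pm\sigma,1/t)$. Then
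$$\frac{\mathrm{mmse}(t)}{\sigma^2}=\int\frac{2p_+p_-}{p_++p_-}\le\int\sqrt{p_+p_-}=e^{-c/2}.$$
So $\Lambda(\Theta,c)\ge e^{c/2}$. At $c=10$, the error ratio can exceed $148$, while averaging guarantees $21$. In this section we identify a broad class of populations where this cannot happen, and then bound what can happen in general.

### 5.2 Isotropic log-concave populations always satisfy $2c+1$

A population is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ convex. Examples include Gaussian, Laplace, logistic and exponential populations, and uniform distributions on convex bodies.

**Theorem 3.** *Let $\Theta$ be log-concave. If $\Sigma=\sigma^2I$, and in particular if $d=1$, then*
$$\Lambda(\Theta,c)=2c+1\qquad\text{for every }c>0.$$
*For general $\Sigma$, with $t=c/\sigma^2$,*
$$\Lambda(\Theta,c)\le1+2t\,\frac{\operatorname{tr}(\Sigma^2)}{\operatorname{tr}\Sigma}\le1+2t\,\lambda_{\max}(\Sigma).$$

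The second statement is again a $2c+1$ bound, with the noise/bias ratio measured in the population's most variable direction. We prove both statements from the following lemma. Matrix norms $|\cdot|$ are Frobenius norms.

**Lemma 5.** *Suppose that every smooth, compactly supported $u:\mathbb R^d\to\mathbb R^d$ satisfies*
$$\mathbb E\langle\xi,u(\xi)\rangle\le\sqrt{H\cdot\mathbb E|\nabla u(\xi)|^2}.\tag{2}$$
*Then $\sigma^2/\mathrm{mmse}(t)\le1+tH/\operatorname{tr}\Sigma$.*

*Proof.* Let $h$ be a bounded continuous estimator, with risk $\rho=\mathbb E|h(\xi+Z)-\xi|^2$. Put $u(x)=\mathbb Eh(x+Z)$. This function is smooth and bounded, with bounded gradient. So (2) extends to it by multiplying by cutoff functions.

We have $\nabla u(x)=t\,\mathbb E[h(x+Z)Z^\top]$. The coordinates of $\sqrt t\,Z$ are centered and orthonormal, so Bessel's inequality gives $|\nabla u(x)|^2/t\le\mathbb E|h(x+Z)-u(x)|^2$. Hence
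$$\rho\ge\mathbb E|u(\xi)-\xi|^2+\tfrac1t\,\mathbb E|\nabla u(\xi)|^2.$$
By (2) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}\Sigma=\mathbb E\langle\xi,\xi-u(\xi)\rangle+\mathbb E\langle\xi,u(\xi)\rangle\le\sqrt{(\operatorname{tr}\Sigma+tH)\,\rho}.$$
The infimum of $\rho$ over such $h$ is $d\cdot\mathrm{mmse}(t)$. Rearranging gives the claim. ∎

We use two known facts about a centered log-concave vector $\xi$.

**Fact A** (Chen and Klartag [7, Theorem 1.4])**.** *If $\Sigma=I$, then $\sum_{r=1}^dN_r^2\le2d$, where*
$$N_r=\sup\{\mathbb E[\xi^{(r)}g(\xi)]:g\in C_c^\infty(\mathbb R^d),\ \mathbb E|\nabla g(\xi)|^2\le1\}$$
*and $\xi^{(r)}$ is the $r$th coordinate of $\xi$.*

**Fact B** (Letwin [14, Theorem 2.5], in the form of [2, Theorem A.2])**.** *Suppose that $\xi$ has density $e^{-V}$ on a bounded open convex set, with $V$ smooth and convex on a neighborhood of its closure. Then there is a matrix field $\tau$ with $\mathbb E|\tau(\xi)|^2\le2\operatorname{tr}(\Sigma^2)$ such that $\mathbb E\langle\xi,u(\xi)\rangle=\mathbb E\langle\tau(\xi),\nabla u(\xi)\rangle$ for all smooth, compactly supported $u$.*

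*Proof of Theorem 3.* Suppose that $\Sigma=\sigma^2I$. By Fact A, Cauchy–Schwarz and rescaling, (2) holds with $H=2d\sigma^4$. Lemma 5 gives
$$\sigma^2/\mathrm{mmse}(t)\le1+2t\sigma^2=2c+1,$$
and Theorem 1 gives $\Lambda=2c+1$.

For general $\Sigma$, Fact B and Lemma 5 give
$$\mathrm{mmse}(t)\ge\frac{\sigma^2}{1+2t\operatorname{tr}(\Sigma^2)/\operatorname{tr}\Sigma}\tag{3}$$
when $\Theta$ is as regular as Fact B requires. Any log-concave $\Theta$ is a limit of such populations, weakly and with convergence of second moments. To see this, convolve with $N(0,\varepsilon I)$, multiply by $e^{-\varepsilon|x|^2/2}$, restrict to the ball of radius $1/\varepsilon$, normalize and recenter.

The risk of each bounded continuous estimator converges along this sequence, and so does the right side of (3). Hence (3) holds for $\Theta$. Since $\operatorname{tr}(\Sigma^2)/\operatorname{tr}\Sigma\ge\sigma^2$, Theorem 1 finishes the proof. ∎

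Appendix A gives a proof for $d=1$ that uses neither fact. We note three consequences of the results so far.

First, Theorems 2 and 3 give the $2c+1$ bound for regression with arbitrary full-rank designs, whenever $\Theta$ is log-concave and either has i.i.d. coordinates or is invariant under signed permutations.

Second, log-concavity is not necessary. A Student population with $\nu\ge5$ degrees of freedom satisfies the identity in Fact B with $\tau(x)=(x^2+\nu)/(\nu-1)$. Here
$$\frac{\mathbb E\tau^2}{\sigma^4}=1+\frac2{(\nu-1)(\nu-4)}\le\frac32,$$
so Lemma 5 again gives $\Lambda=2c+1$.

Third, the use of convex geometry in high dimensions is not an artifact of our proof. By Theorem 1, a dimension-free bound on $\Lambda$ for isotropic log-concave populations at a single $c$ is equivalent to a dimension-free lower bound on $\mathrm{mmse}/\sigma^2$ at that $c$. This is the estimate of Guan [11], as stated in [1, Lemma 8], that led to the solution of Bourgain's slicing problem [15, 1].

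### 5.3 Arbitrary populations satisfy $Mc+1$

Let $\Lambda_M(c)$ be the supremum of $err_i^*/err_j^*$ over all populations, and over all coalitions of $M\ge2$ players with precisions at most $c/\sigma^2$.

**Theorem 4.** *For every $M\ge2$ and $c>0$,*
$$(M-1)c+1\le\Lambda_M(c)\le Mc+1.$$
*The upper bound is an equality for $M=2,3$. For every fixed $M$, we have $\Lambda_M(c)/(Mc+1)\to1$ as $c\to\infty$. All the lower bounds hold already for $d=1$.*

*Proof sketch.* No player can beat the error $1/P$ that it would have if all the samples came from its own distribution. No player does worse than under uniform federation. Comparing the two gives the upper bound.

For the lower bounds, we support $\Theta$ on a lattice whose spacing is much larger than the noise. Large players can then recover the differences between their true means by rounding, and pool their data without bias. A player with almost no data cannot. The full proof is in Appendix A. ∎

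Thus two players satisfy $2c+1$ in every population, while a third can raise the ratio arbitrarily close to $3c+1$. In particular, optimal federation is not modular in general.

## 6 Discussion

We have determined the worst-case egalitarian ratio of optimal model sharing for every population. The $2c+1$ bound is the cost of unequal data in a coalition of two. It remains the worst case for isotropic log-concave populations. It can fail badly when the population has separated types that only data-rich players can recognize.

Several questions remain. We do not know the exact value of $\Lambda_M(c)$ for fixed $c$ and $M\ge4$. We also do not know whether the regression bound is $2c+1$ for all isotropic log-concave populations, with no symmetry assumption. For modular methods, the proof in [9] needs a size limit only on the two players being compared, whereas ours needs it for the whole coalition. It would be interesting to remove this difference for log-concave populations. Finally, Lemma 2 relies on Gaussian noise, and other noise distributions may behave differently.

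## A Proofs

We use one observation repeatedly. The weighted average $\bar Z=\sum_it_iZ_i/P$ is uncorrelated with every difference $Z_k-Z_1$. These variables are jointly Gaussian, so
$$\bar Z\text{ is independent of }\big((\xi_i)_i,\ (Z_i-Z_1)_i\big),\text{ and hence of }D.\tag{4}$$

### Proof of Lemma 2

Let $\psi_i=t_i\mathbb E[Z_i\mid W_i]$ and $g_i=(s+1/t_i)^{-1}$. The $\psi_i$ are independent and centered.

**Step 1: $\|\psi_i\|^2\le g_i$.** Write $Z_i=Z+Z'$, with independent Gaussian summands of covariances $I/t$ and $\delta I$, where $\delta=1/t_i-1/t\ge0$. Put
$$W=\xi_i+Z,\qquad\psi=t\,\mathbb E[Z\mid W],\qquad\gamma=s+1/t.$$
Since $Z-\mathbb E[Z\mid W]=-(\xi_i-\mathbb E[\xi_i\mid W])$, we have
$$\|\psi\|^2=t^2\big(1/t-\mathrm{mmse}(t)\big)=1/\gamma.$$

Gaussian conditioning gives $\mathbb E[Z\mid\xi_i,Z_i]=t_iZ_i/t$ and $\mathbb E[Z'\mid\xi_i,Z_i]=\delta t_iZ_i$. Conditioning these on $W_i$ gives
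$$t\,\mathbb E[Z\mid W_i]=\psi_i,\qquad\mathbb E[Z'\mid W_i]=\delta\psi_i.$$
Also $\psi=t\,\mathbb E[Z\mid W,Z']$ and $W_i=W+Z'$, so $\mathbb E[\psi\mid W_i]=\psi_i$. Therefore
$$\mathbb E[\gamma\psi+Z'\mid W_i]=(\gamma+\delta)\psi_i.$$
Conditioning does not increase the norm, and $\psi$ is independent of $Z'$. Hence $(\gamma+\delta)^2\|\psi_i\|^2\le\gamma+\delta$. Since $\gamma+\delta=1/g_i$, this proves the step.

**Step 2: conditioning on $D$.** We have $\psi_i=t_i\mathbb E[Z_i\mid W_1,\dots,W_M]$, and $D$ is a function of the $W_i$. So $\mathbb E[\psi_i\mid D]=t_i\mathbb E[Z_i\mid D]$. By (4), these conditional expectations sum to zero. For any $\beta$, it follows that
$$t_j\mathbb E[Z_j\mid D]=\mathbb E\Big[\psi_j-\beta\sum_i\psi_i\ \Big|\ D\Big].$$
Take $\beta=g_j/G$. Independence and Step 1 give
$$t_j^2\big\|\mathbb E[Z_j\mid D]\big\|^2\le(1-\beta)^2g_j+\beta^2(G-g_j)=g_j-\frac{g_j^2}G.$$
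Substitute this into (1) and use $g_j/t_j=1/(1+t_js)$. ∎

### Proof of Lemma 4

Player 1 can ignore the new report, so its error does not increase. It remains to show that the error of player 0 tends to $\sigma^2+R(C)$.

Let $D$ denote the differences within $C$, and put $X=\xi_0-W_1+\mathbb E[W_1\mid D]$. Then $\mathbb E[X\mid D]=0$ and $\|X\|^2=\sigma^2+R(C)$. An equivariant estimate of $\theta_0$ is $Y_1$ plus a function of $(D,Y_0-Y_1)$, or equivalently of $(D,X+Z_0)$. Hence
$$err_0^*=\|X\|^2-\big\|\mathbb E[X\mid D,X+Z_0]\big\|^2.$$

Fix $\eta>0$. Truncate $X$ and subtract its conditional mean given $D$. This produces a function $X'$ of $(X,D)$ with $\mathbb E[X'\mid D]=0$, $\|X-X'\|\le\eta$ and $|X'|\le K$, for some $K$ that does not depend on $\varepsilon$.

Write $\mathbb E[X'\mid D,X+Z_0]=h(D,X+Z_0)$, with $|h|\le K$. Since $Z_0$ is independent of $(X,D)$, we have $\mathbb E\langle X',h(D,Z_0)\rangle=0$. The total variation distance between $N(x,I/\varepsilon)$ and $N(0,I/\varepsilon)$ is at most $\sqrt\varepsilon\,|x|/2$. Therefore
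$$\mathbb E|h(D,X+Z_0)|^2=\mathbb E\big\langle X',\,h(D,X+Z_0)-h(D,Z_0)\big\rangle\le K^2\sqrt\varepsilon\,\mathbb E|X|.$$
So $\limsup_{\varepsilon\to0}\|\mathbb E[X\mid D,X+Z_0]\|\le\eta$. Now let $\eta\to0$. ∎

### Proof of Theorem 2

As in the scalar case, $0\prec E_t\preceq\frac{\sigma^2}{1+t\sigma^2}I$. In this proof, define $s\in(0,\sigma^2]$ by $\lambda_{\min}(E_t)=s/(1+ts)$, and define $\kappa$ and $\lambda$ using this $s$. Put
$$G_k=(sI+T_k^{-1})^{-1},\quad F_k=(\sigma^2I+T_k^{-1})^{-1},\quad G=\sum_kG_k,\quad F=\sum_kF_k.$$

**Lower bound for player $j$.** We repeat the proof of Lemma 2, with $\psi_k=T_k\mathbb E[Z_k\mid W_k]$.

In Step 1, $Z'$ now has covariance $\Delta=T_k^{-1}-I/t\succeq0$. With $\gamma=s+1/t$, we have $\operatorname{Cov}\psi=tI-t^2E_t\preceq I/\gamma$. Gaussian conditioning gives $\mathbb E[Z\mid Z_k]=T_kZ_k/t$ and $\mathbb E[Z'\mid Z_k]=\Delta T_kZ_k$. As before,
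$$\mathbb E[\gamma\psi+Z'\mid W_k]=(\gamma I+\Delta)\psi_k=G_k^{-1}\psi_k.$$
Comparing covariances gives $G_k^{-1}\operatorname{Cov}(\psi_k)G_k^{-1}\preceq G_k^{-1}$, so $\operatorname{Cov}\psi_k\preceq G_k$.

In Step 2, $\sum_kT_kZ_k$ is uncorrelated with the noise differences, so it is independent of $D$. Replacing $\beta$ by the matrix $A=G_jG^{-1}$ gives
$$\operatorname{Cov}\big(T_j\mathbb E[Z_j\mid D]\big)\preceq(I-A)G_j(I-A)^\top+A(G-G_j)A^\top=G_j-G_jG^{-1}G_j.$$
Let $B=T_j^{-1}G_j=(I+sT_j)^{-1}$. Since $d\cdot err_j^*=\operatorname{tr}T_j^{-1}-\operatorname{tr}\operatorname{Cov}\mathbb E[Z_j\mid D]$, we obtain
$$d\cdot err_j^*\ge\operatorname{tr}(sB+BG^{-1}B).$$
Diagonalizing $T_k$ shows that $G_k\preceq\kappa(t)F_k$. Hence $G^{-1}\succeq F^{-1}/\kappa(t)$.

**Upper bound for player $i$.** We use the best linear unbiased predictor [5]. Let $\hat m=F^{-1}\sum_kF_kY_k$, which has mean $m$ and covariance $F^{-1}$. The equivariant estimate $\hat m+\sigma^2F_i(Y_i-\hat m)$ differs from $\theta_i$ by
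$$(\sigma^2F_iW_i-\xi_i)+(I-\sigma^2F_i)(\hat m-m).$$
The first term is uncorrelated with every $W_k$, and has covariance $\sigma^2(I-\sigma^2F_i)$. Since $0\preceq I-\sigma^2F_i\preceq I$,
$$d\cdot err_i^*\le d\sigma^2+\operatorname{tr}F^{-1}.$$

**Comparison.** Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $T_j$, with eigenvalues $a_r\le t$. Put $q_r=e_r^\top F^{-1}e_r$. Since $F\succeq F_j$, we have $0\le q_r\le\sigma^2+1/a_r$. The two bounds above give
$$d\cdot err_i^*\le\sum_r(\sigma^2+q_r),\qquad d\cdot err_j^*\ge\sum_r\left(\frac s{1+a_rs}+\frac{q_r}{\kappa(t)(1+a_rs)^2}\right).$$
Applying Lemma 3 to each term gives $err_i^*\le\lambda\cdot err_j^*$.

If $E_t$ is a multiple of the identity, then $\lambda_{\min}(E_t)=\mathrm{mmse}(t)$. Tightness follows from Theorem 1 by taking $T_k=t_kI$. ∎

### A self-contained proof of Theorem 3 for $d=1$

This is the one-dimensional case of the argument in [7]. By the limiting argument in Section 5.2, without the restriction to a ball, we may assume that $\Theta$ has density $f=e^{-V}$, with $V$ smooth and $V''$ between two positive constants.

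Define the Stein kernel [6] by
$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy=-\frac1{f(x)}\int_{-\infty}^xyf(y)\,dy.$$
It is positive, and the lower bound on $V''$ shows that it grows at most linearly. From $(\tau f)'=-xf$ we get
$$\tau'=\tau V'-x,\qquad\tau V''=1+\tau''-\tau'V'.$$
So $\tau'$ and $\tau''$ grow at most polynomially. Since $f$ has Gaussian tails, all the integrations by parts below are valid. In particular, $\mathbb E[\xi u(\xi)]=\mathbb E[\tau u']$ and $\mathbb E\tau=\sigma^2$.

Multiply the identity for $\tau V''$ by $\tau^2$ and take expectations:
$$0\le\mathbb E[\tau^3V'']=\mathbb E\tau^2+\int\tau^2(\tau'f)'=\mathbb E\tau^2-2\,\mathbb E[\tau(\tau')^2].$$

Next we use a variance bound of Cacoullos [4], which has a short proof. Let $\Gamma'=(\tau')^2$, and let $\tilde\xi$ be an independent copy of $\xi$. By Cauchy–Schwarz, $(\tau(x)-\tau(y))^2\le(x-y)(\Gamma(x)-\Gamma(y))$. Hence
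$$\operatorname{Var}\tau=\tfrac12\mathbb E\big(\tau(\xi)-\tau(\tilde\xi)\big)^2\le\mathbb E[\xi\,\Gamma(\xi)]=\mathbb E[\tau(\tau')^2].$$

Combining the two displays gives $\mathbb E\tau^2\ge2(\mathbb E\tau^2-\sigma^4)$, so $\mathbb E\tau^2\le2\sigma^4$. Thus (2) holds with $H=2\sigma^4$. Lemma 5 and Theorem 1 finish the proof. ∎

### Proof of Theorem 4

**Upper bound.** An equivariant estimate differs from $\theta_j$ by $\bar Z+(Z_j-\bar Z-h(D))$. By (4), the two summands are independent, so $err_j^*\ge\|\bar Z\|^2=1/P$.

Since $P-t_i\le(M-1)t$,
$$\sum_{k\ne i}t_k^2+(P-t_i)^2\le(P-t_i)\big(t+(M-1)t\big)\le PMt.$$
Lemma 1 now gives $err_i^*\le err_i^u\le(1+Mc)/P$. So the ratio is at most $Mc+1$. Tightness for $M=2$ was shown in the proof of Theorem 1.

**Lattice populations.** Let $d=1$, and let $C$ consist of $k=M-1$ players of precision $t$. Suppose that $\Theta$ is supported on $L\mathbb Z$. Write $[x]$ for the representative of $x$ modulo $L$ in $[-L/2,L/2)$.

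The equivariant estimate $Y_1+\frac1k\sum_i[Y_i-Y_1]$ differs from $\theta_1$ by $Z_1+\frac1k\sum_i[Z_i-Z_1]$. This in turn differs from $\bar Z$ by at most
$$\frac2k\sum_i|Z_i-Z_1|\cdot\mathbf 1\{|Z_i-Z_1|\ge L/2\},$$
which has norm $o(t^{-1/2})$ as $L\sqrt t\to\infty$. So $err_1^*(C)\le(1+o(1))/(kt)$, uniformly over such populations. By Lemma 4,
$$\Lambda_M(c)\ge(1-o(1))\cdot kt\,\big(\sigma^2+R(C)\big).\tag{5}$$

Let $\bar W$ and $\bar\xi$ denote averages over $C$. Since $W_1-\bar W$ is a function of $D$, we have $R(C)=\mathbb E\operatorname{Var}(\bar W\mid D)$. Revealing $D_\xi=(\xi_i-\xi_1)_i$ and the noise differences can only decrease this quantity. By (4),
$$R(C)\ge\frac1{kt}+\mathbb E\operatorname{Var}(\bar\xi\mid D_\xi).\tag{6}$$

**Fixed $c$.** Let $\Theta$ put mass $1/(2L^2)$ on each of $\pm L$, and the rest on $0$. Then $\sigma^2=1$ and $t=c$. As $L\to\infty$, (5) and (6) give $\Lambda_M(c)\ge kc+1$.

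When $M=3$, we can compute $R(C)$ exactly. The map $(W_1,W_2)\mapsto(-W_2,-W_1)$ preserves both the joint law and $D$, and it changes the sign of $\bar W$. So $\mathbb E[\bar W\mid D]=0$ and $R(C)=(\sigma^2+1/t)/2$. Now (5) gives $\Lambda_3(c)\ge3c+1$.

**Large $c$.** Let $L=c^{-1/4}$, and let $\Theta$ have masses proportional to $e^{-x^2/2}$ on $L\mathbb Z$. As $c\to\infty$, convergence of Riemann sums gives $\sigma^2\to1$. Hence $t=(1+o(1))c$ and $L\sqrt t\to\infty$.

We have $\sum_i\xi_i^2=k\bar\xi^2+\sum_i(\xi_i-\bar\xi)^2$, and the last sum is determined by $D_\xi$. So given $D_\xi$, the average $\bar\xi$ lies on a translate of $L\mathbb Z$, with masses proportional to $e^{-kx^2/2}$.

The functions $x^pe^{-kx^2/2}$ for $p=0,1,2$ have bounded variation, so their Riemann sums converge uniformly over translates. Thus $\operatorname{Var}(\bar\xi\mid D_\xi)\to1/k$ uniformly. By (5) and (6),
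$$\Lambda_M(c)\ge(1-o(1))\big(kc+1+(1-o(1))c\big)=(1-o(1))(Mc+1).\qquad∎$$
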